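\documentclass[a4paper,12pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,mathrsfs}
\usepackage[round]{natbib}

\newcommand{\A}{\mathscr{A}}
\newcommand{\U}{\mathscr{U}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\grad}{\nabla}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{PRalgorithm}{PR Algorithm}

\begin{document}

\title{Choosing the weights in predictive recursion by marginal likelihood: oracle inequalities and adaptive rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The accuracy of predictive recursion depends on a sequence of weights. It has been proposed to choose them by maximizing the recursion's marginal likelihood, but whether the resulting estimate even converges was left open. We answer this for smooth kernels on compact parameter sets whose likelihood ratios have all moments. The maximization may run jointly over a structural parameter and any regular finite-dimensional family of nonincreasing weights with sum of squares $O(\log n)$. The maximizer satisfies an oracle inequality for cumulative Kullback--Leibler loss with leading constant one. If the model is correct and the family contains weights of order $n^{-1/2}$, the final estimate has loss at most $n^{-1/2+o(1)}$ for every mixing distribution. If the mixture is also non-degenerate, it attains, up to a factor $n^{o(1)}$, every rate $n^{-\kappa}$, $\kappa\le1$, attained by a fixed member of the family. We then consider deconvolution on the $d$-dimensional torus, with a positive kernel whose Fourier coefficients decay with exponent $\beta>d$. An averaged and penalized marginal likelihood selects weights for which the averaged recursion is minimax for both the mixing and the mixture density, with no logarithmic loss. This holds for positive mixing densities of unknown Sobolev smoothness $s>\beta-d/2$.

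\smallskip

\emph{Keywords and phrases.} Adaptive estimation; deconvolution; marginal likelihood; martingale; mixture model; oracle inequality; stochastic approximation.
\end{abstract}

\section{Introduction}
\label{S:intro}

Let $Y_1,\ldots,Y_n$ be independent with density $m$, and suppose that $m$ is modeled as
\[ m_{F,\theta}(y)=\int p(y\mid\theta,u)\,dF(u), \]
with an unknown mixing distribution $F$ on $\U$ and, possibly, an unknown structural parameter $\theta\in\Theta$. For given $\theta$, the algorithm of \citet{nqz} estimates $F$ in one pass through the data.

\begin{PRalgorithm}
Start from a distribution $F_0$ and weights $w_1,\ldots,w_n\in(0,1)$. With $m_i=m_{F_i,\theta}$, set
\begin{equation}
\label{eq:pr}
dF_i(u)=\Bigl\{1-w_i+w_i\frac{p(Y_i\mid\theta,u)}{m_{i-1}(Y_i)}\Bigr\}\,dF_{i-1}(u),\quad i=1,\ldots,n.
\end{equation}
The estimates are $F_n$ and $m_n$.
\end{PRalgorithm}

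The usual weights are $w_i=(i+1)^{-\gamma}$, and theory gives conflicting advice about $\gamma$. Let $K$ denote Kullback--Leibler divergence. The general bound of \citet{mt-rate} is $K(m,m_n)=o(n^{\gamma-1})$ for $\gamma\in(2/3,1)$, when the model is correct and an interiority condition holds. This points to $\gamma=2/3$ and a rate near $n^{-1/3}$; \citet{favaro} ask whether the restriction on $\gamma$ is intrinsic. For finite mixtures with known support, \citet{martin2012} gets a nearly parametric rate by taking $\gamma$ near one. See \citet{survey} for a review and \citet{dixit} for consistency under weaker conditions.

\citet{tao} treated the exponent as a parameter to be estimated. \citet{mt2011} introduced the predictive recursion marginal likelihood
\begin{equation}
\label{eq:prml}
L_n(\lambda)=\prod_{i=1}^n m_{i-1,\lambda}(Y_i),\quad \lambda=(\theta,\gamma),
\end{equation}
and suggested that it could be maximized over $\gamma$ as well as $\theta$. They singled out the choice of weights as an important open problem, and asked whether the convergence theory covers weights selected in this way. The difficulty is that a maximizer $\hat\lambda=(\hat\theta,\hat\gamma)$ makes every step of \eqref{eq:pr} depend on all the data, which destroys the martingale structure. Their limit theorem for $L_n$ is pointwise, so it says nothing about a maximum over a continuum. It is also of first order, so it cannot distinguish between two consistent weight sequences.

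This paper shows that the marginal likelihood does select good weights. Section~\ref{S:sens} explains the underlying fact, which is that the recursion is far less sensitive to $\lambda$ than a step-by-step bound suggests. Section~\ref{S:theory} draws three conclusions. First, under smoothness and moment conditions on the kernel, $-\log L_n(\lambda)$ estimates the cumulative loss of the recursion, up to a term free of $\lambda$, uniformly in $\lambda$. Second, for a correctly specified non-degenerate mixture, the final estimate $m_{n,\hat\lambda}$ is as accurate, up to a factor $n^{o(1)}$, as the best member of the family is on average over its run. Third, for ordinary smooth deconvolution on the torus and sufficiently smooth positive mixing densities, a version of \eqref{eq:prml} based on running averages gives adaptive minimax rates. Examples are in Section~\ref{S:examples}.

Several tools are borrowed. The recursion is the Soft-Bayes algorithm of \citet{orseau}, and inequality \eqref{eq:regret} below is a form of the regret bounds found there and in \citet{cms}. For deterministic weights, an average loss of order $n^{-1/2}$ is familiar from that literature. Our passage from average to final loss adapts \citet{shamir}, and our use of moment bounds to control a likelihood process follows \citet{ih}. Dual variables are standard in the analysis of entropic iterations for linear inverse problems \citep{jin}. Averaging of iterates is studied by \citet{polyak} and, for nonparametric least squares, by \citet{dieuleveut}; \citet{zhanglei} tune online regression estimators by prediction error. Optimal deconvolution rates go back to \citet{fan}, and other estimators attain them adaptively \citep{pensky}. What is new here is the stability theorem for the nonlinear recursion and the guarantees for data-chosen weights.

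\section{Sensitivity of the recursion to its tuning parameters}
\label{S:sens}

Suppress $\lambda$, and write
\[ \kappa_i(y,u)=\frac{p(y\mid\theta,u)}{m_{i-1}(y)},\quad x_i(u)=\kappa_i(Y_i,u)-1,\quad f_i(u)=\prod_{j\le i}\{1+w_jx_j(u)\}, \]
so that $f_i=dF_i/dF_0$. Let $v_i$ be the derivative of $\log f_i$ with respect to one coordinate of $\lambda$. Differentiation gives
\begin{equation}
\label{eq:tangent}
v_i(u)=v_{i-1}(u)-\frac{w_i\kappa_i(Y_i,u)r_i(Y_i)}{1+w_ix_i(u)}+\pi_i(u),\quad r_i(y)=\int\kappa_i(y,u)v_{i-1}(u)\,dF_{i-1}(u),
\end{equation}
where $\pi_i$ collects the terms coming from the explicit dependence of $w_i$ and $p$ on $\lambda$. Taking absolute values at each step allows growth of order $\exp(Ca_n)$, where $a_n=\sum_{i\le n}w_i$. For the weights of interest this can be $\exp(Cn^{1/2})$.

The improvement comes from following the error on the sample space instead of on $\U$. For a function $z$ of $y$, put
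\[ A^*z(u)=\int p(y\mid\theta,u)z(y)\,dy. \]
To first order in $w_i$, the drift of the middle term in \eqref{eq:tangent} is $-w_iA^*(r_im/m_{i-1})$. Moreover, by Fubini's theorem,
\begin{equation}
\label{eq:dual}
\int z\,r_i\,m_{i-1}\,dy=\int (A^*z)\,v_{i-1}\,dF_{i-1},
\end{equation}
which is nonnegative if $v_{i-1}=A^*z$. So the drift shrinks $z$ in $L^2(m)$ when $m_{i-1}=m$, whatever $F_{i-1}$ may be. When $m_{i-1}\ne m$, the dissipation in \eqref{eq:dual} absorbs the first-order error, and growth is governed by the \emph{squared} distance from $m_{i-1}$ to $m$. In a correct model, the weighted sum of these squared distances is nearly bounded. No identifiability or spectral gap is needed.

\section{Asymptotic theory}
\label{S:theory}

\subsection{Notation and preliminaries}

Let $\U\subset\RR^d$, $\Theta$, and the range of $\gamma$ be compact rectangles, where $\Theta$ may be a single point. Let $\Lambda$ be the range of $\lambda$, and $\U_0\subset\U$ the support of $F_0$. The sample space is arbitrary, and $dy$ denotes its dominating measure. Constants $c,C>0$ do not depend on $n\ge2$ or $\lambda$, and may change from line to line.

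\begin{assumption}
\label{as:kernel}
The kernel is positive and continuously differentiable in $(\theta,u)$. There is a function $\rho\ge1$, having all moments under $m$, such that for all $(y,\theta,u)$,
\[ \rho(y)^{-1}\le p(y\mid\theta,u)/m(y)\le\rho(y),\quad |\grad_{\theta,u}\log p(y\mid\theta,u)|\le\rho(y). \]
\end{assumption}

\begin{assumption}
\label{as:initial}
Every ball with center in $\U_0$ and radius $\eps\le1/2$ has $F_0$-mass at least $\eps^C$.
\end{assumption}

\begin{assumption}
\label{as:weights}
The weights $w_i(\gamma)$, which may depend on $n$, are positive, nonincreasing in $i$, and continuously differentiable in $\gamma$. They satisfy $w_1\le1-c$, $|\grad\log w_i|\le n^C$, $w_i\le Cw_j$ for $j\le\min(2i,n)$, and $\sum_{i\le n}w_i^2\le C\log n$.
\end{assumption}

Assumption~\ref{as:initial} covers densities bounded away from zero on $\U$, finitely supported distributions, and mixtures of the two. Assumption~\ref{as:weights} covers the weights $(i+1)^{-\gamma}$, $n^{-\gamma}$ and $(n^b+i)^{-\gamma}$, with $\gamma\in[1/2,1]$ and $b\in[0,1]$ as tuning parameters.

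Define the loss and the cumulative loss by
\[ K_i(\lambda)=K(m,m_{i,\lambda}),\quad R_l(\lambda)=\sum_{i=1}^lK_{i-1}(\lambda). \]
We also need a weighted chi-square distance, its weighted sum, and a measure of sensitivity:
\[ H_i=\int\rho^4\Bigl(\frac{m_i}{m}-1\Bigr)^2m\,dy,\quad \Gamma=1+\sum_{i=1}^nw_iH_{i-1},\quad G=1+\max_{i\le n}\sup_{u\in\U}|\grad_\lambda\log f_i(u)|. \]
Finally, let $\ell_n=\log L_n$ and $\ell_{0n}=\sum_{i\le n}\log m(Y_i)$, and let $\hat\lambda$ be any maximizer of $\ell_n$ over $\Lambda$.

\subsection{Main results}

The first theorem makes Section~\ref{S:sens} precise.

\begin{theorem}
\label{thm:stable}
Under Assumptions~\ref{as:kernel} and \ref{as:weights}, for each $q\ge1$ there is a constant $C_q$ such that $\E\bigl[G^q\exp\{-C_q\Gamma\log^2n\}\bigr]\le1$ for all $n\ge2$ and $\lambda\in\Lambda$.
\end{theorem}

\begin{proof}
See Appendix~1.
\end{proof}

The next result does not require $m$ to be a mixture.

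\begin{theorem}
\label{thm:oracle}
Under Assumptions~\ref{as:kernel}--\ref{as:weights}, for each $\delta>0$, almost surely for all large $n$,
\begin{equation}
\label{eq:uniform}
|\ell_{0n}-\ell_n(\lambda)-R_n(\lambda)|\le n^\delta\bigl\{1+R_n(\lambda)^{1/2}+n^{-1/4}R_n(\lambda)\bigr\}\quad\text{for all }\lambda\in\Lambda,
\end{equation}
and
\begin{equation}
\label{eq:oracle}
R_n(\hat\lambda)\le\{1+o(1)\}\inf_{\lambda\in\Lambda}R_n(\lambda)+n^\delta.
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~2.
\end{proof}

The oracle in \eqref{eq:oracle} knows both $m$ and the realized data. The algorithm, however, reports its last iterate, whose loss does not appear in $R_n$. That iterate is the subject of the following theorem.

\begin{theorem}
\label{thm:final}
In addition to Assumptions~\ref{as:kernel}--\ref{as:weights}, suppose that $m=m_{F^\star,\theta^\star}$ for some $\theta^\star\in\Theta$ and some distribution $F^\star$ on $\U_0$, and that $\sup_\gamma w_n(\gamma)\ge cn^{-1/2}$. For each $\delta>0$, the following hold almost surely for all large $n$.
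\begin{enumerate}
\item[\rm(a)] $K(m,m_{n,\hat\lambda})\le n^{-1/2+\delta}$.
\item[\rm(b)] If $m$ is not of the form $p(\cdot\mid\theta,u)$ with $(\theta,u)\in\Theta\times\U_0$, then
\[ K(m,m_{n,\hat\lambda})+w_n(\hat\gamma)\le n^\delta\,\frac{1+\inf_\lambda R_n(\lambda)}{n}. \]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~2.
\end{proof}

The true mixing distribution may be discrete or singular. If $(F,\theta)$ is identifiable, then (a) and compactness give $\hat\theta\to\theta^\star$ and $F_{n,\hat\lambda}\to F^\star$ weakly, almost surely. Part (b) gives adaptation.

\begin{corollary}
\label{cor:adapt}
Assume the conditions of Theorem~\ref{thm:final}(b), with weights not depending on $n$. If some fixed $\lambda$ has $K(m,m_{n,\lambda})=O(n^{-\kappa})$ almost surely, where $\kappa\le1$, then $K(m,m_{n,\hat\lambda})\le n^{-\kappa+o(1)}$ almost surely. For the weights $(i+1)^{-\gamma}$, also $\liminf\hat\gamma\ge\kappa$.
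\end{corollary}

\begin{proof}
The hypothesis gives $R_n(\lambda)=O(n^{1-\kappa}\log n)$. Apply Theorem~\ref{thm:final}(b).
\end{proof}

\subsection{An averaged marginal likelihood and minimax adaptation}
\label{SS:minimax}

So far the recursion has competed only with itself. We now compare it with all estimators in a standard nonparametric problem. Here $y$ and $u$ lie in the torus $(\RR/\mathbb{Z})^d$, there is no $\theta$, and $F_0$ is uniform. The following replaces Assumptions~\ref{as:kernel}--\ref{as:weights}.

\begin{assumption}
\label{as:conv}
The kernel is $p(y-u)$, where the density $p$ is bounded away from zero and its Fourier coefficients satisfy $c\le(1+|j|)^\beta|\hat p(j)|\le C$, $j\in\mathbb{Z}^d$, for some $\beta>d$.
\end{assumption}

Let $\FF(s,B)$ be the set of densities $f\ge1/B$ with Sobolev norm $\|f\|_{H^s}\le B$, and write $m_f=p*f$. We use a constant weight $w$ from the grid
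\[ \mathscr{W}_n=\{2^{-l}:\ n^{-1}\le2^{-l}\le n^{-1/2}/\log n,\ l\in\mathbb{N}\}. \]
The criterion \eqref{eq:prml} is not suited to this grid. Unless the true density is uniform, it selects a weight within a constant factor of the largest one with probability tending to one, whatever the smoothness; see the end of Appendix~3. We therefore discard the initial transient and average the iterates. Dropping at most three observations, take $n$ divisible by four, and define
\[ \bar f_{i,w}=\frac1{i-n/4}\sum_{j=n/4}^{i-1}f_{j,w},\quad \bar L_n(w)=\prod_{i=n/2+1}^nm_{\bar f_{i,w}}(Y_i),\quad \hat f_w=\frac2n\sum_{i=n/2+1}^n\bar f_{i,w}. \]
Let $\hat w$ maximize $\log\bar L_n(w)-(nw)^{d/(2\beta)}$ over $\mathscr{W}_n$, and put $\hat f=\hat f_{\hat w}$. The penalty acts as a negative log prior on $w$ and involves only the known kernel. The estimate is a density, and it is computed in one pass by $O(\log n)$ parallel copies of \eqref{eq:pr}.

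\begin{theorem}
\label{thm:minimax}
Under Assumption~\ref{as:conv}, let $s>\beta-d/2$ and $B>1$. Uniformly over $f^\star\in\FF(s,B)$, with $m=m_{f^\star}$,
\[ \|\hat f-f^\star\|_1=O_{\prob}\bigl(n^{-s/(2s+2\beta+d)}\bigr),\quad K(m,m_{\hat f})=O_{\prob}\bigl(n^{-(2s+2\beta)/(2s+2\beta+d)}\bigr). \]
Both rates are minimax over $\FF(s,B)$.
\end{theorem}

\begin{proof}
See Appendix~3.
\end{proof}

\section{Examples}
\label{S:examples}

\subsection{Density estimation and random-intercept regression}

Suppose the model is correct. Assumption~\ref{as:kernel} holds with $\rho(y)=e^{C(1+|y|)}$ for Gaussian location mixtures with known variance, and for Poisson mixtures with means in a compact subset of $(0,\infty)$. It holds with constant $\rho$ for Student-t location mixtures whose scale $\theta$ lies in a compact subset of $(0,\infty)$. In the random-intercept logistic model of \citet{mt2011}, an observation includes the covariates $x$, and one can take $\rho=e^{C(1+|x|)}$. This covers bounded or Gaussian covariates, so Theorems~\ref{thm:oracle} and \ref{thm:final} apply to joint maximization over the regression coefficients and the exponent.

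The wrapped Laplace kernel satisfies Assumption~\ref{as:conv} with $d=1$ and $\beta=2$. Theorem~\ref{thm:minimax} gives the rate $n^{-s/(2s+5)}$ for the mixing density for every $s>3/2$.

\subsection{Finite mixtures}

In this example the selected exponent moves to the top of its range, and the rate is far better than the general guarantee in Theorem~\ref{thm:final}(a). It is a data-driven counterpart of the result of \citet{martin2012}.

\begin{corollary}
\label{cor:finite}
Assume the conditions of Theorem~\ref{thm:final}(b), with $w_i=(i+1)^{-\gamma}$ and $\gamma\in[1/2,1]$. Suppose that $\U_0$ is finite, $F^\star$ charges each of its points, and the densities $p(\cdot\mid\theta^\star,u)$, $u\in\U_0$, are linearly independent. Then $\hat\gamma\to1$ and $K(m,m_{n,\hat\lambda})\le n^{-1+o(1)}$ almost surely.
\end{corollary}

\begin{proof}
See Appendix~2.
\end{proof}

\section{Discussion}

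The two criteria serve different purposes. Maximizing $L_n$ is justified for arbitrary mixing distributions, and finds the best weights for the recursion as it is ordinarily run. The averaged criterion needs more structure, but in return it matches every other estimator in rate.

Assumption~\ref{as:kernel} is stronger than the second moment condition of \citet{mt2011}. In particular, it excludes a Gaussian kernel with unknown variance. Theorem~\ref{thm:final} needs a correct model, and gives no limit distribution for $\hat\theta$. The condition $s>\beta-d/2$ in Theorem~\ref{thm:minimax} is exactly the range in which the weight used to attain the minimax rate has $nw^2\to0$. We have not proved adaptation below that threshold, or on the real line.

\appendix

\section*{Appendix 1: Proof of Theorem~\ref{thm:stable}}

Let $\A_i=\sigma(Y_1,\ldots,Y_i)$, $\E_i=\E(\cdot\mid\A_i)$ and $\rho_i=\rho(Y_i)$. We use two standard inequalities. On a rectangle of dimension less than $q$, Morrey's inequality states that $\sup|g|^q\le C\int(|g|^q+|\grad g|^q)$. For a martingale $M$ with differences $d_i$ and $q\ge2$, \citet{burkholder} gives
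\[ \E\max_i|M_i|^q\le C\,\E\Bigl(\sum\E_{i-1}d_i^2\Bigr)^{q/2}+C\sum\E|d_i|^q. \]

It suffices to treat $q>\max(d,2)$ and one coordinate of $\lambda$. Constants may depend on $q$. Put $I_i=\int v_i^2\,dF_i$. Since $\kappa_i\le\rho^2$ and $\int\kappa_i\,dF_{i-1}=1$, we have
\[ |r_i|\le\rho I_{i-1}^{1/2},\quad \|\pi_i\|_\infty\le n^C\rho_i^3,\quad 1+w_ix_i\ge c,\quad H_i\le C. \]
Thus one step multiplies $1+\|v_i\|_\infty$ by at most $n^C\rho_i^3$, and all the moments below are finite.

\emph{Windows.} Fix a small $\eps>0$ and divide time into windows $(\sigma,\tau]$ as follows. If $w_{\sigma+1}^2>\eps$, take $\tau=\sigma+1$. Otherwise take the largest $\tau\le\min(n,2\sigma+2)$ for which
\[ \sum_{\sigma<i\le\tau}w_i^2\le\eps,\quad \sum_{\sigma<i\le\tau}w_iH_{i-1}\le1. \]
For small $\eps$ we have $\tau>\sigma$. The endpoints are stopping times, and $\{\sigma<i\le\tau\}\in\A_{i-1}$. Each window but the last either doubles the index or, together with the next step, violates one of the two constraints. Hence the number $J$ of windows is at most $C_\eps(\log n+\Gamma)$. We claim that
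\begin{equation}
\label{eq:window}
\E_\sigma\max_{\sigma\le i\le\tau}(1+\|v_i\|_\infty)^q\le n^C(1+\|v_\sigma\|_\infty)^q.
\end{equation}
This is clear for the first kind of window, so consider the second. Sums below run over the window unless indicated.

\emph{Energy bound.} Define
\[ z_i=-\sum_{\sigma<j\le i}w_jr_j\frac{m}{m_{j-1}},\quad b_i=v_i-A^*z_i,\quad b^*=\max_{\sigma\le i\le\tau}\|b_i\|_\infty, \]
and let $\|\cdot\|$ be the $L^2(m)$ norm. By \eqref{eq:dual}, $\int z_{i-1}r_im_{i-1}\ge I_{i-1}-b^*I_{i-1}^{1/2}$. With $x=m_{i-1}/m$ we have $|x^{-1}-x|\le2\rho|x-1|$, so the Cauchy--Schwarz inequality gives
\[ \Bigl|\int z_{i-1}r_i\Bigl(\frac{m^2}{m_{i-1}}-m_{i-1}\Bigr)dy\Bigr|\le2\|z_{i-1}\|(I_{i-1}H_{i-1})^{1/2}. \]
Expanding $\|z_i\|^2$, and using $w_i\le\eps^{1/2}$,
\begin{align*}
\|z_i\|^2-\|z_{i-1}\|^2&\le-2w_iI_{i-1}+2w_ib^*I_{i-1}^{1/2}+4w_i\|z_{i-1}\|(I_{i-1}H_{i-1})^{1/2}+Cw_i^2I_{i-1}\\
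&\le-\tfrac12w_iI_{i-1}+2w_i(b^*)^2+8w_iH_{i-1}\|z_{i-1}\|^2.
\end{align*}
Gronwall's inequality yields $\max\|z_i\|^2+\sum w_iI_{i-1}\le C(b^*)^2\sum w_i$. The weights in a window are comparable, so
\begin{equation}
\label{eq:feedback}
\sum w_i^2I_{i-1}\le C\eps(b^*)^2.
\end{equation}

\emph{Noise bound.} By \eqref{eq:tangent},
\[ b_i=v_\sigma+\sum_{\sigma<j\le i}\pi_j-M_i+\sum_{\sigma<j\le i}O(w_j^2\rho_j^5I_{j-1}^{1/2}), \]
uniformly in $u$, where $M_i(u)$ is the martingale obtained by centering $w_j\kappa_j(Y_j,u)r_j(Y_j)$. These summands and their $u$-gradients are bounded by $w_j\rho_j^4I_{j-1}^{1/2}$, and $\rho_j$ is independent of the past. Let $\|\cdot\|_{(q)}$ be the $L^q$ norm conditional on $\A_\sigma$. Morrey's inequality on $\U$ and Burkholder's inequality give
\[ \bigl\|\max_i\|M_i\|_\infty\bigr\|_{(q)}\le C\Bigl\|\Bigl(\sum w_j^2I_{j-1}\Bigr)^{1/2}\Bigr\|_{(q)}. \]
The same bound holds for $\sum w_j^2\rho_j^5I_{j-1}^{1/2}$: use Burkholder's inequality for its centered part and Cauchy--Schwarz for its compensator. With \eqref{eq:feedback},
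\[ \|b^*\|_{(q)}\le\|v_\sigma\|_\infty+n^C+C\eps^{1/2}\|b^*\|_{(q)}. \]
The last constant does not depend on $\eps$, so for small $\eps$ the last term can be absorbed. Since $\|v_i\|_\infty\le b^*+C\|z_i\|\le Cn^{1/2}b^*$, this proves \eqref{eq:window}.

Let $\tau_l$ be the end of window $\min(l,J)$. By \eqref{eq:window}, the sequence $n^{-C\min(l,J)}\max_{i\le\tau_l}(1+\|v_i\|_\infty)^q$ is a supermartingale starting at one. Take $l=n$ and use $J\le C\Gamma\log n$. \qed

\section*{Appendix 2: Proofs of Theorems~\ref{thm:oracle} and \ref{thm:final} and Corollary~\ref{cor:finite}}

Write $X\prec Y$ if, for each $\delta>0$, almost surely for all large $n$, we have $X\le n^\delta Y$ simultaneously for all $\lambda$ and all indices involved. For example, $\rho_i\prec1$ for $i\le n$. For $x\in[\rho^{-1},\rho]$, both $x-1-\log x$ and $\log^2x$ are at most $\rho(x-1)^2$, while $(x-1)^2\le2\rho(x-1-\log x)$. Truncating $\rho$ at a small power of $n$ gives
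\begin{equation}
\label{eq:HK}
\max\Bigl\{K_i,\int\log^2(m_i/m)\,m\,dy\Bigr\}\le H_i\prec K_i+n^{-1}.
\end{equation}
The same holds for any mixture in place of $m_i$.

For a distribution $F$, we have $\int x_i\,dF\ge\log\{m_{F,\theta}(Y_i)/m_{i-1}(Y_i)\}$. Also $w_ix_i\le\log(1+w_ix_i)+Cw_i^2\rho_i^4$, and $\int\log(f_n/f_j)\,dF\le K(F,F_j)$. Therefore
\begin{equation}
\label{eq:regret}
\sum_{i=j+1}^nw_i\log\frac{m_{F,\theta}(Y_i)}{m_{i-1}(Y_i)}\le K(F,F_j)+C\sum_{i=j+1}^nw_i^2\rho_i^4.
\end{equation}

\begin{lemma}
\label{lem:mart}
For $i\le n$, let $\psi_i(\lambda,y)$ be $\A_{i-1}$-measurable and continuously differentiable in $\lambda$, with $|\psi_i|\le C\rho^C$ and $|\grad_\lambda\psi_i|\le n^C\rho^CG$. Put $\Sigma=\sum_i\int\psi_i^2m\,dy$. Then
\[ \Bigl|\sum_{i=1}^n\Bigl\{\psi_i(\lambda,Y_i)-\int\psi_im\,dy\Bigr\}\Bigr|\prec(\Gamma\Sigma)^{1/2}+\Gamma. \]
This holds simultaneously for polynomially many such arrays with common constants.
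\end{lemma}

\begin{proof}
Multiply $\psi_i$ by the indicator that $\rho$ is below a small power of $n$, so that $|\psi_i|\le n^\delta$. Almost surely for large $n$, this changes the centered sum by at most one, and it does not increase $\Sigma$. Let $M(\lambda)$ be the new centered sum. For $|t|\le n^{-\delta}/2$ and fixed $\lambda$, the bound $e^x\le1+x+x^2$ on $[-1,1]$ gives $\E\exp(tM-t^2\Sigma)\le1$.

Fix $q>\max(1,\dim\Lambda)$, and define
\[ Z(\lambda)=\exp\bigl[\{tM-t^2\Sigma-C_{2q}\Gamma\log^2n\}/(2q)\bigr]. \]
The gradients of $M$, $\Sigma$ and $\Gamma$ are bounded by $n^CG$, so $|\grad Z|\le n^CGZ$. By Cauchy--Schwarz and Theorem~\ref{thm:stable}, $\E(G^qZ^q)\le1$. Morrey's inequality on $\Lambda$ now gives $\E\sup_\lambda Z^q\le n^C$. By Markov's inequality, for any $D$, with probability at least $1-n^{-D}$,
\[ tM\le t^2\Sigma+C_D\Gamma\log^2n\quad\text{for all }\lambda. \]
Take a union bound over the arrays, both signs of $t$, and dyadic $|t|\in[n^{-1},n^{-\delta}/2]$. Since $\Sigma\le Cn$, optimizing over $t$ and applying the Borel--Cantelli lemma finishes the proof.
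\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Let $X_i=\log\{m(Y_i)/m_{i-1}(Y_i)\}$. Lemma~\ref{lem:mart} and \eqref{eq:HK} give, for $l\le n$,
\begin{equation}
\label{eq:partial}
\Bigl|\sum_{i\le l}X_i-R_l\Bigr|\prec(\Gamma R_l)^{1/2}+\Gamma.
\end{equation}
Let $K^\star(\theta)$ be the minimum of $K(m,m_{F,\theta})$ over distributions on $\U_0$. We show that
\begin{equation}
\label{eq:Gamma}
\Gamma\prec1+a_nK^\star(\theta)\prec1+n^{-1/2}R_n.
\end{equation}
The second relation follows from $a_n^2\le Cn\log n$ and $nK^\star(\theta)\le R_n$.

For each $\theta'$ in a $1/n$-net of $\Theta$, choose a minimizer $F'$. Bernstein's inequality, with truncation and \eqref{eq:HK}, gives
\[ \sum_{i\le l}\log\{m(Y_i)/m_{F',\theta'}(Y_i)\}-2lK^\star(\theta')\prec1. \]
Form $F$ from $F'$ by replacing each point $u$ with $F_0$ conditioned on the ball of radius $1/n$ about $u$. Then $K(F,F_0)\le C\log n$. If $|\theta-\theta'|\le1/n$, then $|\log(m_{F,\theta}/m_{F',\theta'})|\le2\rho/n$ and $|K^\star(\theta)-K^\star(\theta')|\le C/n$. Summation by parts against the nonincreasing weights, and \eqref{eq:regret} with $j=0$, yield
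\[ \sum w_iX_i\prec1+a_nK^\star(\theta). \]

On the other hand, \eqref{eq:partial} implies $\sum_{i\le l}(K_{i-1}/2-X_i)\prec\Gamma$. Sum by parts against $\min(w_i,\omega)$, where $\omega\in(0,1]$. Since $|X_i|+K_{i-1}\prec1$ and $\sum(w_i-\omega)_+\le\sum w_i^2/\omega$, we get
\[ \sum w_i(K_{i-1}/2-X_i)\prec\omega\Gamma+\omega^{-1}, \]
uniformly in $\omega$. By \eqref{eq:HK}, eventually $\Gamma\le n^\delta\{a_nK^\star(\theta)+\omega\Gamma+\omega^{-1}\}$. The choice $\omega=n^{-\delta}/2$ proves \eqref{eq:Gamma}.

Substituting \eqref{eq:Gamma} in \eqref{eq:partial} gives \eqref{eq:uniform}. For $\delta<1/8$, its right side is at most $2n^{-\delta}R_n+2n^{3\delta}$. Since $\ell_n(\hat\lambda)\ge\ell_n(\lambda)$ for all $\lambda$, and $\delta$ is arbitrary, \eqref{eq:oracle} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:final}]
At $\theta=\theta^\star$, \eqref{eq:Gamma} gives $\Gamma\prec1$, and hence $R_n\le\Gamma/w_n\prec1/w_n$. So $R_n(\hat\lambda)\prec n^{1/2}$ by \eqref{eq:oracle}, and then $\Gamma(\hat\lambda)\prec1$ by \eqref{eq:Gamma}. Because Lemma~\ref{lem:mart} is uniform, we may use it at $\hat\lambda$, where its bound becomes $1+\Sigma^{1/2}$. Steps 1 and 2 apply at any $\lambda$ with $\Gamma\prec1$. Write $w=w_n$ and $j_0=\lceil n/2\rceil$, so that $w\le w_i\le Cw$ for $i>j_0$.

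\emph{Step 1: a late iterate is accurate.} For $j_0\le j<n$, put
\[ W_j=\sum_{i>j}w_i,\quad \bar K_j=W_j^{-1}\sum_{i>j}w_iK_{i-1}. \]
Use \eqref{eq:regret} with $F=F_j$, and Lemma~\ref{lem:mart} with $\psi_i=(w_i/w)\log(m_j/m_{i-1})$ for $i>j$. With $l=n-j$, the result is
\[ \bar K_j-K_j\prec w+l^{-1}+\{(\bar K_j+K_j)/l\}^{1/2}. \]
Considering separately the cases $K_j\le\bar K_j$ and $K_j>\bar K_j$, we find that eventually
\[ \bar K_j-K_j\le\bar K_j/\log n+n^\delta(w+l^{-1}). \]
For $l\ge2$ we have $\bar K_{j+1}-\bar K_j=(w_{j+1}/W_{j+1})(\bar K_j-K_j)$ and $w_{j+1}/W_{j+1}\le C/l$. Iterate from $j_0$ to $n-l_1$, where $l_1=\min(\lceil1/w\rceil,n-j_0)$. Since $\prod_{l\le n}\{1+C/(l\log n)\}\le C$, this gives
\[ \min_{n-l_1\le j<n}K_j\le\bar K_{n-l_1}\prec\bar K_{j_0}+w+n^{-1}. \]

\emph{Step 2: the last iterate is accurate.} Define
\[ D_i(u)=\int\kappa_i(y,u)m(y)\,dy,\quad \tilde x_i(y)=\int\kappa_i(y,u)\kappa_i(Y_i,u)\,dF_{i-1}(u)-1. \]
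Then $m_i/m_{i-1}=1+w_i\tilde x_i$ and $-1\le\tilde x_i\le\rho^2-1$. Therefore
\begin{equation}
\label{eq:increment}
K_i-K_{i-1}=-w_i\xi_i+\Psi_i,
\end{equation}
where
\[ \xi_i=\int(D_i-1)\kappa_i(Y_i,\cdot)\,dF_{i-1},\quad \Psi_i=\int\{w_i\tilde x_i-\log(1+w_i\tilde x_i)\}m\,dy\in[0,Cw_i^2]. \]
Since $D_i-1=\int\kappa_i(y,\cdot)(m-m_{i-1})\,dy$, we have $|D_i-1|\le H_{i-1}^{1/2}$ and so $|\xi_i|\le H_{i-1}^{1/2}$. Since $\int D_i\,dF_{i-1}=1$,
\[ \E_{i-1}\xi_i=\int(D_i-1)^2\,dF_{i-1}\in[0,H_{i-1}]. \]
For $j\ge n-l_1$, let $K^+=\max_{j\le i\le n}K_i$. Apply Lemma~\ref{lem:mart} to $(w_i/w)\xi_i$ on each interval of indices beyond $j_0$. From \eqref{eq:increment},
\[ K^+\prec K_j+w\{1+(l_1K^+)^{1/2}\}+l_1w^2. \]
As $l_1w\le2$, it follows that $K^+\prec K_j+w$. With Step 1,
\begin{equation}
\label{eq:last}
K_n\prec\bar K_{j_0}+w+n^{-1}\prec(1+R_n)/n+w.
\end{equation}
This proves (a), because $nw^2\le C\log n$.

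\emph{Step 3: large weights incur a large loss.} Put
\[ V(\theta,F)=\frac12\iint\Bigl[\frac{\mathrm{Cov}_F\{p(y\mid\theta,u),p(y'\mid\theta,u)\}}{m_{F,\theta}(y)\,m_{F,\theta}(y')\,\rho(y)}\Bigr]^2m(y)m(y')\,dy\,dy'. \]
The inequality $a-\log(1+a)\ge a^2/\{2\max(1,1+a)\}$ shows that $\E_{i-1}\Psi_i\ge w_i^2V(\theta,F_{i-1})$. By dominated convergence, $V(\theta,F)+K(m,m_{F,\theta})$ is continuous on the compact set of pairs with $F$ supported on $\U_0$.

Suppose this function vanished. Then $m_{F,\theta}=m$, and $\int_Ep(y\mid\theta,u)\,dy$ would have zero variance under $F$ for every event $E$. By continuity in $u$, we would have $p(\cdot\mid\theta,u)=m$ on the support of $F$, which is excluded. Hence $V(\theta,F_{i-1})\ge c-K_{i-1}$.

Lemma~\ref{lem:mart}, applied to the bounded variables $\Psi_i/w^2$, and the bound $R_n\prec n^{1/2}$ now give $\sum_{i>j_0}\Psi_i\ge cnw^2$ for large $n$. The same lemma gives $\sum_{i>j_0}w_i\xi_i\prec w(1+R_n)$. Summing \eqref{eq:increment} and using \eqref{eq:last},
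\[ nw^2\prec K_n+w(1+R_n)\prec(n^{-1}+w)(1+R_n). \]
Thus $nw\prec1+R_n$. Combining this with \eqref{eq:last} and \eqref{eq:oracle} proves (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
Fix $\theta=\theta^\star$ and $\gamma\in(1/2,1)$. Then $\Gamma\prec1$ and $R_n\prec n^\gamma$, so $K_n\to0$ by \eqref{eq:last}. Linear independence and Pinsker's inequality give $K(F^\star,F_j)\le CK_j$ for large $j$. Inequality \eqref{eq:regret} with $F=F^\star$ and $j=j_0$, together with Lemma~\ref{lem:mart}, gives $\bar K_{j_0}\prec K_{j_0}/(nw_n)+w_n$. Hence $K_n\prec n^{\gamma-1}K_{\lceil n/2\rceil}+n^{-\gamma}$ by \eqref{eq:last}. Finitely many iterations yield $K_n\prec n^{-\gamma}$. Apply Corollary~\ref{cor:adapt} and let $\gamma\uparrow1$.
\end{proof}

\section*{Appendix 3: Proof of Theorem~\ref{thm:minimax}}

Constants now depend only on $p$, $s$ and $B$, and $n$ is large. Put $\alpha=\beta/2$, so that $d/2<\alpha<s$ and $p\in H^\alpha$. For $w\in\mathscr{W}_n$, write
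\[ t=nw\ge1,\quad V=nw^2\le(\log n)^{-2},\quad N=t^{d/(2\beta)}. \]

\subsection*{Operators and norms}

We use two standard facts \citep{runst}.
\begin{enumerate}
\item[(i)] If $a_0>d/2$, then $H^{a_0}\subset L^\infty$, and $\|gh\|_{H^a}\le C\|g\|_{H^{a_0}}\|h\|_{H^a}$ for $|a|\le a_0$.
\item[(ii)] Let $a\ge0$, and let $\Phi$ be smooth on a compact interval containing zero and the range of $g$. If $\Phi(0)=0$, then $\|\Phi(g)\|_{H^a}\le C\|g\|_{H^a}$. If also $\Phi'(0)=0$, then $\|\Phi(g)\|_{H^a}\le C\|g\|_\infty\|g\|_{H^a}$.
\end{enumerate}

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(F^\star)$ for functions of $u$, and to $L^2(m)$ for functions of $y$. The operator $Ah=p*(hf^\star)/m$ is a conditional expectation with adjoint $A^*$, and $\|Ah\|_\infty\le C\|h\|_1$. Put $T=A^*A$, so that $0<T\le I$. By the min--max principle, its $j$th eigenvalue is of order $j^{-2\beta/d}$. Consequently
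\begin{equation}
\label{eq:trace}
\mathrm{tr}\min(I,tT)\le CN.
\end{equation}

Define $|g|_a=\|T^{-a/(2\beta)}g\|$. We claim that $|g|_a\asymp\|g\|_{H^a}$ for $|a|\le s$. Since $m\in H^{s+\beta}$, facts (i) and (ii) show that $A:H^a\to H^{a+\beta}$ and $T:H^a\to H^{a+2\beta}$ are isomorphisms for $|a|\le s$. This gives the equivalence at $a=0$ and $a=2\beta$, and interpolation gives it in between. Applying $T$ repeatedly extends it to $a\le s$, and duality extends it to $a\ge-s$.

For a function $g$, with $h=e^g-1$, set
\[ Q(g)=\frac{Ah}{1+Ah},\quad \chi(g)=\|Ah\|,\quad \Delta(g,g')=\int(g-g')(e^g-e^{g'})\,dF^\star. \]
If $\int e^g\,dF^\star$ is bounded above and below, then so is $1+Ah$. If $\int(e^g+e^{g'})\,dF^\star\le C$, then Cauchy--Schwarz gives
\begin{equation}
\label{eq:pinsker}
\|e^g-e^{g'}\|_1^2\le C\Delta(g,g').
\end{equation}

The next lemma is a finite-difference version of the energy bound in Appendix~1.

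\begin{lemma}
\label{lem:energy}
Suppose that $g_i=\phi_i+o_i+A^*\zeta_i$ for $0\le i\le l$, where
\begin{equation}
\label{eq:zeta}
\zeta_{i+1}=\zeta_i-w\{Q(g_i)-Q(\phi_i)-Ao_i\}+w^2e_{i+1}.
\end{equation}
Suppose also that $\|\phi_i\|_\infty\le M$, $M^{-1}\le\int e^{g_i}dF^\star\le M$, and $\sum_{i<l}w\{\chi(g_i)^2+\chi(\phi_i)^2\}\le M$. If $w$ and $\max_i\|o_i\|_\infty$ are below a constant depending on $M$, then
\[ \max_{i\le l}\|\zeta_i\|^2+\sum_{i<l}w\Delta(g_i,\phi_i)\le C_M\Bigl\{\|\zeta_0\|^2+\sum_{i<l}w\|o_i\|^2+\Bigl(\sum_{i\le l}w^2\|e_i\|\Bigr)^2\Bigr\}. \]
\end{lemma}

\begin{proof}
Drop the index, and put $x=g-\phi$, $b=e^g-e^\phi$ and $\Delta=\langle x,b\rangle$. Pointwise, $|x|+|b|$ is at most $C(xb)^{1/2}$ where $|x|\le1$, and at most $Cxb$ elsewhere. As $o$ is small, $|o|(|x|+|b|)\le xb/2+Co^2$. Therefore
\[ \langle\zeta,A(b-o)\rangle=\langle x-o,b-o\rangle\ge\Delta/2-C\|o\|^2. \]
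Next, $Q(g)-Q(\phi)=Ab/(Ae^g\cdot Ae^\phi)$. By \eqref{eq:pinsker}, $\|Ab\|_\infty\le C\Delta^{1/2}$, so
\[ \|Q(g)-Q(\phi)\|\le C\Delta^{1/2},\quad \|Q(g)-Q(\phi)-Ab\|\le C\Delta^{1/2}\{\chi(g)+\chi(\phi)\}. \]
Expanding the square, for small $w$,
\[ \|\zeta_{i+1}-w^2e_{i+1}\|^2+\tfrac12w\Delta\le\bigl[1+Cw\{\chi(g)^2+\chi(\phi)^2\}\bigr]\|\zeta_i\|^2+Cw\|o\|^2. \]
Define $E_i^2=\|\zeta_i\|^2+\frac12\sum_{j<i}w\Delta(g_j,\phi_j)+C\sum_{i\le j<l}w\|o_j\|^2$. Then
\[ E_{i+1}\le\exp\bigl[Cw\{\chi(g_i)^2+\chi(\phi_i)^2\}\bigr]E_i+w^2\|e_{i+1}\|, \]
and iteration proves the lemma.
\end{proof}

\subsection*{The noiseless path}

Define $\phi_0=-\log f^\star$ and $\phi_{i+1}=\phi_i-wA^*Q(\phi_i)$.

\begin{lemma}
\label{lem:path}
We have $\max_{i\le n}|\phi_i|_s\le C$ and $\sum_{i<n}w\chi(\phi_i)^2\le C$. For $n/4<i\le n$,
\begin{equation}
\label{eq:bias}
\sum_{j=n/4}^{i-1}w\Delta(\phi_j,0)+\Bigl\|\sum_{j=n/4}^{i-1}wQ(\phi_j)\Bigr\|^2\le Ct^{1-s/\beta}.
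\end{equation}
\end{lemma}

\begin{proof}
\emph{Preliminary bounds.} Let $Z_i=\int e^{\phi_i}dF^\star$, so that $Z_0=1$. While $Z_i\in[1/2,2]$, the function $Q(\phi_i)$ is bounded and $Z_{i+1}-1=(1-w)(Z_i-1)+O(w^2)$. Hence $|Z_i-1|\le Cw$ for all $i$. The nonnegative quantity $\int(e^{\phi_i}-1-\phi_i)\,dF^\star$ has increments at most $-cw\chi(\phi_i)^2+Cw^2$, which proves the second claim. On any bounded range $iw\le\tau$, the function $\phi_i$ is bounded, so (ii) and Gronwall's inequality give $|\phi_i|_s\le C_\tau$. This proves the lemma when $t$ is bounded, and we may assume that $t$ is large.

\emph{Restarting.} Let $a\in[\alpha,\beta]$ and $\tau\ge1$. Split $\phi_j=o_j+A^*\zeta_j$, where $o_j$ is the projection on the eigenvalues of $T$ below $1/\tau$. Then
\[ \|\zeta_j\|^2+\tau\|o_j\|^2\le\tau^{1-a/\beta}|\phi_j|_a^2,\quad |o_j|_\alpha^2\le\tau^{-(a-\alpha)/\beta}|\phi_j|_a^2. \]
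Suppose the last bound is small. Put $o_i=(I-wT)^{i-j}o_j$, and apply Lemma~\ref{lem:energy} to the pair $(\phi_i,0)$ with $e_i=0$. Note that $\|\sum_{l=j}^{i-1}wAo_l\|\le\tau^{1/2}\|o_j\|$ if $(i-j)w\le\tau$. For such $i\le n$ we obtain $\phi_i=o_i+A^*\zeta_i$, with
\begin{equation}
\label{eq:restart}
\|\zeta_i\|^2+\sum_{l=j}^{i-1}w\Delta(\phi_l,0)+\Bigl\|\sum_{l=j}^{i-1}wQ(\phi_l)\Bigr\|^2\le C\tau^{1-a/\beta}|\phi_j|_a^2.
\end{equation}

\emph{The path becomes small.} Use \eqref{eq:restart} with $j=0$, $a=\min(s,\beta)$ and $\tau=J^{2\beta}$, where $J$ is a large constant. Some $i\le\tau/w$ has $\Delta(\phi_i,0)\le CJ^{-2a}$. Splitting at $|\phi_i|=1$ writes $\phi_i$ as the sum of a function of $L^2$ norm $O(J^{-a})$ and one of $L^1$ norm $O(J^{-2a})$. Its Fourier projection on frequencies up to $J$ thus has $H^\alpha$ norm at most
\[ CJ^\alpha(J^{-a}+J^{d/2-2a})\le CJ^{\alpha-a}. \]
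The remaining frequencies contribute at most $C|o_i|_\alpha+CJ^{\alpha-\beta}\|\zeta_i\|\le CJ^{\alpha-a}$. Since $a>\alpha$, the norm $|\phi_i|_\alpha$ falls below any prescribed constant at some $i$ with $iw$ bounded.

\emph{The path stays small and decays.} With $h=e^{\phi_i}-1$, write
\[ \phi_{i+1}=\phi_i-wT(\phi_i+\nu_i),\quad \nu_i=h-\phi_i-A^{-1}\{(Ah)^2/(1+Ah)\}. \]
Let $a\in\{\alpha,s\}$ and $|\phi_i|_\alpha\le1$. Then $|h-\phi_i|_{a-\beta}\le C|\phi_i|_\alpha|\phi_i|_{a-\beta}$. This follows from (ii) if $a\ge\beta$. Otherwise $-\alpha\le a-\beta<0$, and it follows from (i) and (ii) on writing $h-\phi_i=\phi_i\Phi(\phi_i)$ with $\Phi(0)=0$. Also, by (ii),
\[ \|(Ah)^2/(1+Ah)\|_{H^a}\le C\|Ah\|_\infty\|Ah\|_{H^a}\le C|\phi_i|_\alpha|\phi_i|_{a-\beta}. \]
Thus $|\nu_i|_{a-\beta}\le C|\phi_i|_\alpha|\phi_i|_{a-\beta}$. Expanding the square and using $T\le I$, we find that, once $|\phi_i|_\alpha$ is small,
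\[ |\phi_{i+1}|_a^2\le|\phi_i|_a^2-w|\phi_i|_{a-\beta}^2,\quad a\in\{\alpha,s\}. \]
Both norms are nonincreasing from then on, so $|\phi_i|_s\le C$ for all $i$. H\"older's inequality in the eigenbasis of $T$ gives $|\phi_i|_{\alpha-\beta}^2\ge cy_i^{1+\beta/(s-\alpha)}$, where $y_i=|\phi_i|_\alpha^2$. The resulting recursion for $y_i$ yields $y_{n/4}\le Ct^{-(s-\alpha)/\beta}$. Finally, \eqref{eq:restart} with $j=n/4$, $a=\alpha$ and $\tau=t$ gives \eqref{eq:bias}.
\end{proof}

\subsection*{The stochastic error}

Let $g_i=\log(f_i/f^\star)$ and $h_i=e^{g_i}-1$. Then $g_i-g_{i-1}=\log(1+wx_i)$ and $\E_{i-1}x_i=-A^*Q(g_{i-1})$. Expand $\log(1+wx_i)-wx_i$ in powers of $\kappa_i(Y_i,\cdot)$. The coefficients of orders zero and one are $O(w^2)$, and that of order $l\ge2$ is at most $(2w)^l$ in absolute value. Now
\[ \E_{i-1}\kappa_i(Y_i,u)^l=\int p(y-u)^l\frac{m(y)}{m_{i-1}(y)^l}\,dy. \]
The functions $p$, $m$ and $1/m_{i-1}$ are bounded in the algebra $H^\alpha$, because every mixture is an average of translates of $p$. A convolution of two functions in $H^\alpha$ lies in $H^{2\alpha}=H^\beta$, which is the range of $A^*$. So the last display has $H^\beta$ norm at most $C^{l+1}$, and
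\begin{equation}
\label{eq:decomp}
g_i=g_{i-1}-wA^*Q(g_{i-1})+w^2A^*e_i+w\eta_i,\quad \|e_i\|\le C,\quad |\eta_i|_\alpha\le C,
\end{equation}
where the $\eta_i$ are martingale differences. Write $\eta_i=\eta_i^0+\eta_i^1$, with $\eta_i^0=p(Y_i-\cdot)/m(Y_i)-1$. The covariance operator of $\eta_i^0$ is at most $T$, and $\E_{i-1}\|\eta_i^1\|^2\le C\{\chi(g_{i-1})^2+w^2\}$.

Integrate \eqref{eq:decomp} against $F^\star$. Since $\int g_n\,dF^\star\le0$ and $\int Q(g_i)m\,dy\le-c\chi(g_i)^2$,
\begin{equation}
\label{eq:chi}
c\sum_{i<n}w\chi(g_i)^2\le C-\sum_{i\le n}w\int\eta_i\,dF^\star.
\end{equation}
In particular, $\sum w^2\E\|\eta_i^1\|^2\le Cw$.

Define $o_0=0$ and $o_i=(I-wT)o_{i-1}+w\eta_i$. A Hilbert space martingale with increments bounded by $c_j$ has norm exceeding $x$ with probability at most $2\exp\{-x^2/(2\sum c_j^2)\}$ \citep{pinelis}. Apply this to \eqref{eq:chi}, and to each $o_i=\sum_{j\le i}w(I-wT)^{i-j}\eta_j$ in the norm $|\cdot|_\alpha$. Since $V\le(\log n)^{-2}$, there is an event $\Omega_n$, with probability tending to one uniformly in $f^\star$, on which the following hold for every $w\in\mathscr{W}_n$: $\sum w\chi(g_i)^2\le C$, and $\max_i\|o_i\|_\infty$ is as small as Lemma~\ref{lem:energy} requires.

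Orthogonality of martingale differences and \eqref{eq:trace} give, for any interval $\mathscr{I}\subset\{0,\ldots,n-1\}$,
\begin{align*}
\E\|o_i\|^2&\le2w\,\mathrm{tr}\min(I,tT)+Cw\le CwN,\\
\E\Bigl\|\sum_{j\in\mathscr{I}}wAo_j\Bigr\|^2&\le2V\,\mathrm{tr}\{\min(I,tT)^2\}+Ctw\le CVN.
\end{align*}
The second line uses $\sum_{l<n}w(1-wx)^l\le\min(t,1/x)$ for $x\in(0,1]$.

By \eqref{eq:decomp}, $g_i=\phi_i+o_i+A^*\zeta_i$, where $\zeta_0=0$ and \eqref{eq:zeta} holds. Lemma~\ref{lem:energy}, followed by summation of \eqref{eq:zeta} over $\mathscr{I}$, gives
\begin{equation}
\label{eq:variance}
\E\,1_{\Omega_n}\Bigl[\sum_{j<n}w\Delta(g_j,\phi_j)+\Bigl\|\sum_{j\in\mathscr{I}}w\{Q(g_j)-Q(\phi_j)\}\Bigr\|^2\Bigr]\le CVN.
\end{equation}
Also $\|Ah_j-Q(g_j)\|\le C\chi(g_j)\|h_j\|_1$. Hence, on $\Omega_n$,
\[ \Bigl\|\sum_{j\in\mathscr{I}}w\{Ah_j-Q(g_j)\}\Bigr\|^2\le C\sum_{j\in\mathscr{I}}w\|h_j\|_1^2\le C\sum_{j\in\mathscr{I}}w\{\Delta(g_j,\phi_j)+\Delta(\phi_j,0)\}. \]
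Take $\mathscr{I}=\{n/4,\ldots,i-1\}$ with $i>n/2$, so that $w|\mathscr{I}|\ge t/4$. The mean of $Ah_j$ over $\mathscr{I}$ is $m_{\bar f_{i,w}}/m-1$. For mixtures, $K$ is comparable to squared $L^2$ distance. Thus \eqref{eq:bias} and \eqref{eq:variance} yield
\begin{equation}
\label{eq:risk}
\E\,1_{\Omega_n}\bar R(w)\le C(nt^{-1-s/\beta}+N),\quad\text{where }\bar R(w)=\sum_{i>n/2}K(m,m_{\bar f_{i,w}}).
\end{equation}

\subsection*{Selection of the weight}

The log ratios $\log(m/m_{\bar f_{i,w}})$ are bounded and $\A_{i-1}$-measurable, and their second moments under $m$ are at most $C$ times their means. The exponential martingale bound used in Lemma~\ref{lem:mart}, with a union bound, shows that with probability at least $1-n^{-1}$,
\begin{equation}
\label{eq:select}
\tfrac12\bar R(w)-C\log n\le\sum_{i>n/2}\log m(Y_i)-\log\bar L_n(w)\le2\bar R(w)+C\log n,\quad w\in\mathscr{W}_n.
\end{equation}
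Let $J=n^{1/(2s+2\beta+d)}$. Since $s>\beta-d/2$, the grid contains $w^\star$ with $nw^\star\asymp J^{2\beta}$. Comparing $\hat w$ with $w^\star$, and using \eqref{eq:risk} and \eqref{eq:select}, gives
\[ \bar R(\hat w)+(n\hat w)^{d/(2\beta)}=O_{\prob}(J^d). \]
By convexity, $K(m,m_{\hat f})\le2\bar R(\hat w)/n=O_{\prob}(J^{-2s-2\beta})$, which is the second assertion. We also obtain $n\hat w=O_{\prob}(J^{2\beta})$.

The estimate $\hat f_w$ is a convex combination of the $f_j$ with coefficients at most $4/n$. Let $\tilde f_w$ be the same combination of the functions $f^\star e^{\phi_j}$. By Lemma~\ref{lem:path}, $\|\tilde f_w\|_{H^s}\le C$ for all $w$. By \eqref{eq:pinsker} and \eqref{eq:variance},
\[ \E\,1_{\Omega_n}\|\hat f_w-\tilde f_w\|_1^2\le CtN/n. \]
For fixed $M$, these bounds sum to $O(J^{-2s})$ over the dyadic weights with $t\le MJ^{2\beta}$. Hence $\|\hat f-\tilde f_{\hat w}\|_1=O_{\prob}(J^{-s})$.

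Let $P$ be the de la Vall\'ee Poussin operator of order $\lceil J\rceil$. It is uniformly bounded on $L^1$ and $L^2$, preserves frequencies up to $J$, and removes those above $CJ$. Then
\begin{align*}
\|\hat f-f^\star\|_1&\le\|P(\hat f-f^\star)\|_2+\|(I-P)(\tilde f_{\hat w}-f^\star)\|_2+C\|\hat f-\tilde f_{\hat w}\|_1\\
&\le CJ^\beta\|m_{\hat f}-m\|_2+O_{\prob}(J^{-s})=O_{\prob}(J^{-s}).
\end{align*}
All bounds are uniform over $\FF(s,B)$.

The lower bounds follow from the classical hypercube argument. Take the periodized Meyer wavelets $\psi_k$ at a resolution of order $J$, and the densities $1+\eps J^{-s-d/2}\sum_k\omega_k\psi_k$ with $\omega_k\in\{0,1\}$. For small $\eps$ they belong to $\FF(s,B)$. The Varshamov--Gilbert lemma provides $\exp(cJ^d)$ of them whose pairwise $L^1$ distances are of order $\eps J^{-s}$. The wavelets have frequencies of order $J$, so the corresponding mixtures have squared Hellinger distances and Kullback--Leibler divergences of order $\eps^2J^{-2s-2\beta}=\eps^2J^d/n$. Fano's lemma \citep[Chapter~2]{tsybakov} gives both lower bounds. \qed

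\medskip

It remains to justify the remark about $L_n$ in Section~\ref{SS:minimax}. For a fixed non-uniform $f^\star$, the first $c/w$ mixtures $m_i$ stay a fixed distance from $m$, so $R_n(w)\ge c/w$, with $c$ depending on $f^\star$. On $\Omega_n$ we have $R_n(w)\le C/w$. Inequality \eqref{eq:select} also holds for $L_n$ and $R_n$, with the sum taken over all $i$. Since $1/w\ge n^{1/2}$ on the grid, the maximizer of $L_n$ is at least $c\max\mathscr{W}_n$ with probability tending to one.

\end{document}
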